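\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\emp}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\ud_{TV}}

\title[Geometric convexity and continuity of posterior distributions]{Geometric convexity and the continuity of posterior distributions uniformly in the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 62G20, 62F35}
\keywords{Bayesian well-posedness, Bayesian consistency, continuous dependence on data, Chebyshev sets, Dirichlet mixtures}

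\begin{document}

\begin{abstract}
For dominated models with positive continuous densities, we study when the posterior is continuous in the empirical measure uniformly in the sample size $n$. The relevant condition is that the geometric mean of any two densities of the model lies below a third one. On a compact parameter space, for any prior of full support, this is equivalent to continuity near the data distributions of full support, under a moment bound. An approximate form of it is necessary on any Polish parameter space. If both the sample and the parameter space are compact, a strict form characterizes the existence of a modulus of continuity independent of $n$, and for regular parametric models a strong form characterizes Lipschitz continuity. For Dirichlet mixtures of unit variance normals, with data in $[-R,R]$, $R>1$, and a base density bounded above and below there, the best Lipschitz constant in total variation has exact order $\sqrt{n\log n}$.
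\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

A Bayesian inference is called \emph{well-posed} if the posterior depends continuously on the data. Dolera and Mainini \cite{DM} proved a general estimate of this kind in total variation. For $n$ exchangeable observations, they proposed to measure the distance between samples through their empirical measures, and to use the resulting estimates in the study of consistency. This plan depends on how the estimates behave as $n$ grows. Here we characterize the models for which continuity survives in the limit.

Our setting is as follows:
\begin{itemize}
\item the sample space $\X$ is a locally compact separable metric space, with a $\sigma$-finite Borel measure $\lambda$ of full support;
\item the parameter space $\Theta$ is Polish, and the prior $\pi$ has full support;
\item the model consists of distinct probability densities $f_\theta=e^{\ell_\theta}$ with respect to $\lambda$, and $(x,\theta)\mapsto\ell_\theta(x)\in\R$ is continuous;
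\item the marginal density $\rho(x):=\int\prod_{i\le n}f_\theta(x_i)\,\pi(\ud\theta)$ is finite for all $n$ and $x\in\X^n$.
\end{itemize}
We write $\pi(\cdot\,|\,x)$ for the posterior, $\emp^x$ for the empirical measure of $x$, and $\PP(K)$ for the probability measures on $K$. Let $W$ and $W_\Theta$ be the $1$-Wasserstein distances on $\PP(\X)$ and $\PP(\Theta)$, defined by duality with $1$-Lipschitz functions. Given a compact set $K\subseteq\X$, we consider the inequalities
\begin{align}
\TV\big(\pi(\cdot\,|\,x),\pi(\cdot\,|\,y)\big)&\le L_n\,W(\emp^x,\emp^y)&&\forall\,x,y\in K^n,\label{eq:TV}\\
W_\Theta\big(\pi(\cdot\,|\,x),\pi(\cdot\,|\,y)\big)&\le w\big(W(\emp^x,\emp^y)\big)&&\forall\,n\ge1,\ \forall\,x,y\in K^n.\label{eq:W}
\end{align}
Here $L_n$ denotes the best constant, and $w$ is a modulus of continuity that does not depend on $n$.

We call the model \emph{geometrically convex on $K$} if for all $\theta_1\ne\theta_2$ there is $\theta\in\Theta$ with
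\begin{equation}\label{eq:GC}
f_\theta\ge\sqrt{f_{\theta_1}f_{\theta_2}}\qquad\text{on }K,
\end{equation}
and \emph{strictly} so if the inequality can be made strict at every point of $K$. When no set is mentioned, the inequality is required on all of $\X$. The two main classes of examples in \cite{DM} satisfy \eqref{eq:GC} for different reasons. An exponential family with convex parameter set contains the normalized geometric mean, and an infinite mixture model contains the arithmetic mean. Our results are the following.

\begin{enumerate}[(1)]
\item Suppose that the influence of one observation vanishes as the empirical measure approaches any distribution of full support, under a moment bound. Then \eqref{eq:GC} holds up to an arbitrarily small error in $L^1$ (Theorem \ref{thm:nec}). For compact $\Theta$, geometric convexity is necessary and sufficient, so the prior matters only through its support (Theorem \ref{thm:main}).
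\item For compact $\Theta$, if the model is not geometrically convex on $K$, then $L_n\ge cn$ for all large $n$. If also $K=\X$, then \eqref{eq:W} holds for some $w$ exactly when the model is strictly geometrically convex (Theorem \ref{thm:global}). For regular parametric models, a quadratic form of \eqref{eq:GC} is equivalent to $L_n=O(\sqrt n)$, and also to \eqref{eq:W} with linear $w$ (Theorem \ref{thm:reg}).
\item Consider Dirichlet location mixtures of normals on the line, with $K=[-R,R]$, $R>1$, and a base density bounded above and below on $K$. Then $L_n\asymp\sqrt{n\log n}$, and the best Lipschitz constant in $W_\Theta$, for a $C^1$ distance between log-densities, has order $\log n$ (Theorem \ref{thm:DP}). In the plane, on a disc of radius at least $\sqrt2$, \eqref{eq:W} fails for every $w$ and every prior of full support (Proposition \ref{prop:plane}).
\end{enumerate}
Apart from Proposition \ref{prop:lip} and Theorem \ref{thm:DP}, our sufficient conditions require $\Theta$ to be compact, though not finite-dimensional.

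Well-posedness for a fixed amount of data is studied in \cite{St,DM,DM2}, and the growth of the constants as the posterior concentrates is discussed in \cite{Sp,CL}. In \cite{DFM,CDFM}, Lipschitz estimates with controlled dependence on $n$ are the input of a method for contraction rates. They are verified there through Poincar\'e inequalities or for particular priors. For qualitative robustness of posteriors, see \cite{OS}. We are not aware of earlier necessary and sufficient conditions for \eqref{eq:W}.

The geometric side of the argument has classical roots. Berk \cite{B} showed that a posterior concentrates on the set of Kullback--Leibler projections, and may oscillate within it. The Bunt--Motzkin theorem says that a closed subset of $\R^d$ with unique nearest points is convex; see \cite{BWYY} for Bregman versions. Lemma \ref{lem:dual}(b) is a statement of this type. Condition \eqref{eq:GC} is a midpoint form of Ky Fan's concavity \cite{Fan}, and it covers the log-convex families of \cite{CM}. It occurs in online prediction as convexity of the superprediction set \cite{KV}, and is a weak relative of the mixability conditions in \cite{vE}. Earlier work on mixtures is recalled in Section \ref{sect:line}.

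\section{Continuous dependence on the empirical measure}\label{sect:general}

We write $\mu\phi:=\int\phi\,\ud\mu$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or on the data. Whenever the integrals make sense, we put
\[
\Gamma_\mu(\theta):=\sup_{\theta'\in\Theta}\mu(\ell_{\theta'}-\ell_\theta),\qquad \pi_n^*(\ud\theta\,|\,\mu)\propto e^{-n\Gamma_\mu(\theta)}\pi(\ud\theta).
\]
The zeros of $\Gamma_\mu$ are called the \emph{maximizers} for $\mu$. When $\Gamma_{\emp^x}$ is finite, $\pi(\cdot\,|\,x)=\pi_n^*(\cdot\,|\,\emp^x)$.

A \emph{weight} is a continuous function $V:\X\to[1,+\infty)$. A sequence of samples $x^j$, with sizes tending to infinity, \emph{$V$-converges} to $P$ if $\emp^{x^j}\to P$ weakly and $\sup_j\emp^{x^j}V<+\infty$. We call the posterior \emph{stable} if there is a weight $V$ such that
\[
\TV\big(\pi(\cdot\,|\,x^j,y),\pi(\cdot\,|\,x^j)\big)\to0\qquad\forall\,y\in\X
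\]
whenever $x^j$ $V$-converges to a distribution of full support. Enlarging $V$ weakens this requirement.

\begin{theorem}\label{thm:nec}
In the setting of Section \ref{sect:intro}, if the posterior is stable, then
\begin{equation}\label{eq:approx}
\inf_{\theta\in\Theta}\int_\X\Big(\sqrt{f_{\theta_1}f_{\theta_2}}-f_\theta\Big)_+\ud\lambda=0\qquad\forall\,\theta_1,\theta_2\in\Theta.
\end{equation}
\end{theorem}

\begin{proof}
Put $g:=\sqrt{f_{\theta_1}f_{\theta_2}}$. We shall place most observations where the predictive density is smallest compared with $g$. This forces the predictive density almost to dominate $g$, and stability transfers the domination to a member of the model.

By inner regularity, there is a compact set $\Theta_0\ni\theta_1,\theta_2$ that meets each neighborhood of either point in a set of positive prior mass. Enlarge $V$ so that it has compact sublevel sets and $|\ell_\theta-\ell_{\theta'}|\le\sqrt V$ for $\theta,\theta'\in\Theta_0$. Fix $\eps\in(0,1)$. If $\theta\in\Theta_0$ is close to $\theta_i$, then $\ell_\theta\ge\ell_{\theta_i}-\eps V$ on $\X$. Indeed, this follows from continuity on the compact set $\{V\le\eps^{-2}\}$, and is automatic elsewhere. Taking the geometric mean of the two resulting lower bounds for $\rho$, we find $c_\eps>0$ with
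\begin{equation}\label{eq:evidence}
\rho(x_1,\dots,x_n)\ge c_\eps\prod_{k\le n}g(x_k)e^{-\eps V(x_k)}\qquad\text{for all samples.}
\end{equation}

Given $x_1,\dots,x_k$, let $p_k(y):=\rho(x_1,\dots,x_k,y)/\rho(x_1,\dots,x_k)$ and
\[
F_k:=\log(p_k/g)+2\eps V.
\]
The function $F_k$ is lower semicontinuous by Fatou's lemma, and $F_k-\eps V$ is bounded below by \eqref{eq:evidence}. Hence $F_k$ attains its minimum. Let $(U_i)_{i\ge1}$ be a base of nonempty relatively compact open sets. As $p_k$ is a probability density, some $y\in U_i$ has $p_k(y)\le1/\lambda(U_i)$. At that point $F_k(y)\le C_i$, where $C_i\ge1$ does not depend on $k$ or on the sample.

Choose $\omega_i>0$ with $\sum_i\omega_iC_i\le\eps/2$. By the strong law of large numbers, there are labels $i_k\in\{0,1,2,\dots\}$ such that each $i\ge1$ has asymptotic frequency $\omega_i$, and $n^{-1}\sum_{k\le n,\,i_k\ge1}C_{i_k}\to\sum_i\omega_iC_i$. We define the data recursively. If $i_k=0$, then $x_k$ is a minimum point of $F_{k-1}$. Otherwise, $x_k$ is a point of $U_{i_k}$ with $F_{k-1}(x_k)\le C_{i_k}$. By \eqref{eq:evidence},
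\begin{equation}\label{eq:sum}
\sum_{k\le n}F_{k-1}(x_k)\ge\log c_\eps+\eps\sum_{k\le n}V(x_k).
\end{equation}

The terms with $i_k=0$ are at most $C_1$, so the left side is $O(n)$. Thus the empirical means of $V$ are bounded, and the empirical measures are tight. Each limit point $P$ satisfies $P(\overline{U_i})\ge\omega_i$ for all $i$, and so has full support. Moreover, the right side of \eqref{eq:sum} is at least $\eps n+\log c_\eps$, whereas the terms with $i_k\ge1$ contribute at most $\eps n/2+o(n)$. Therefore $\min F_k\ge0$ for infinitely many $k$, that is,
\[
p_k\ge g_\eps:=ge^{-2\eps V}\qquad\text{on }\X.
\]
Along a subsequence of these $k$, the samples $V$-converge. Stability gives, for every $y$,
\[
\delta_k(y):=\int\Big(1-\frac{f_\theta(y)}{p_k(y)}\Big)_+\pi(\ud\theta\,|\,x_1,\dots,x_k)\to0,
\]
since $\delta_k(y)$ is the total variation distance in the definition. Now $(g_\eps-f_\theta)_+\le g_\eps(1-f_\theta/p_k)_+$. Averaging over the posterior, we bound the infimum in \eqref{eq:approx} by
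\[
\int(g-g_\eps)\,\ud\lambda+\int g\,\delta_k\,\ud\lambda.
\]
Let $k\to\infty$ and then $\eps\to0$, using dominated convergence.
\end{proof}

For compact $\Theta$, we use the following form of the Laplace principle (cf.\ \cite{B}). Let $B(x):=\max_{\theta,\theta'}|\ell_\theta(x)-\ell_{\theta'}(x)|$, and suppose that $\mu_j\to\mu$ weakly, $\sup_j\mu_jB^2<+\infty$ and $n_j\to\infty$. Then
\begin{equation}\label{eq:laplace}
\text{every weak limit point of }\pi_{n_j}^*(\cdot\,|\,\mu_j)\text{ is carried by }\{\Gamma_\mu=0\}.
\end{equation}
Indeed, joint continuity and uniform integrability give $\Gamma_{\mu_j}\to\Gamma_\mu$ uniformly. Hence the mass of $\{\Gamma_\mu>4\eps\}$ is eventually at most $e^{-n_j\eps}/\pi(\Gamma_\mu<\eps)$.

\begin{theorem}\label{thm:main}
In the setting of Section \ref{sect:intro}, let $\Theta$ be compact. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item the model is geometrically convex;
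\item there is a weight $V$ such that, for each $P$ of full support, the posteriors have one and the same weak limit along all sequences of samples that $V$-converge to $P$;
\item the posterior is stable.
\end{enumerate}
In this case one can take $V=1+B^2$, and the limit is the point mass at the unique maximizer for $P$.
\end{theorem}

\begin{proof}
Assume (i), and let $P$ have full support, with $PB^2<+\infty$. Suppose that $\theta_1\ne\theta_2$ are both maximizers, and take $\theta$ as in \eqref{eq:GC}. Since $\int\sqrt{f_{\theta_1}f_{\theta_2}}\,\ud\lambda<1$, the inequality is strict on a nonempty open set. Hence $P(2\ell_\theta-\ell_{\theta_1}-\ell_{\theta_2})>0$, which is impossible. Thus (ii) follows from \eqref{eq:laplace}.

Assume (ii). The samples $x^j$ and $(x^j,y)$ lead to the same limit $\Pi$, so $\Pi$ is proportional to $f_\theta(y)\Pi(\ud\theta)$. Hence $f_\theta(y)$ is $\Pi$-a.s.\ constant. Being a bounded continuous function of $\theta$, it converges to this positive constant in posterior mean, which gives (iii).

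Assume (iii). The integral in \eqref{eq:approx} is continuous in $\theta$, so the infimum is attained. This gives \eqref{eq:GC} $\lambda$-a.e., and then everywhere by continuity.
\end{proof}

We turn to estimates that hold for all samples from a compact set.

\begin{lemma}\label{lem:dual}
Let $\Theta$ and $K$ be compact.
\begin{enumerate}[\rm(a)]
\item Suppose that $W_\Theta(\pi(\cdot\,|\,x),\pi(\cdot\,|\,y))\le w(h)+\eps_n$ whenever $x,y\in K^n$ differ in at most $hn$ entries, where $w$ is a modulus of continuity and $\eps_n\to0$. Then each $\mu\in\PP(K)$ has a maximizer whose density dominates on $K$ the densities of all its maximizers. If $K=\X$, the maximizer is unique.
\item Suppose that each $\mu\in\PP(K)$ has a unique maximizer $\theta_\mu$. Then for all $\theta_1,\theta_2$ there is $\theta$ such that
\[
2\ell_\theta-\ell_{\theta_1}-\ell_{\theta_2}\ge\min_{\mu\in\PP(K)}\big[\Gamma_\mu(\theta_1)+\Gamma_\mu(\theta_2)\big]\qquad\text{on }K.
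\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu\in\PP(K)$, $z\in K$ and $0<t<1$, put $\mu_t:=(1-t)\mu+t\delta_z$.

(a) Take a sequence in $K$ whose initial segments have empirical measures tending to $\mu$, and let $\Pi$ be a limit point of their posteriors. If the last $\lfloor tn\rfloor$ entries of each segment are replaced by $z$, the empirical measures tend to $\mu_t$. Every maximizer for $\mu_t$ lies in the closed set
\[
S_z:=\{\theta:\ \ell_\theta(z)\ge\ell_{\theta'}(z)\text{ for all maximizers $\theta'$ for }\mu\}.
\]
By \eqref{eq:laplace}, $\Pi$ is within $w(t)$ of a measure carried by $S_z$. Letting $t\to0$, we get $\operatorname{supp}\Pi\subseteq S_z$ for all $z\in K$. Any point of $\operatorname{supp}\Pi$ has the required property. Finally, a probability density cannot dominate a different one on all of $\X$.

(b) Put $\psi_\theta:=2\ell_\theta-\ell_{\theta_1}-\ell_{\theta_2}$. The bracket equals $\max_\theta\mu\psi_\theta$, which is continuous in $\mu$. Let $\mu$ attain its minimum $m$. Then
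\[
m\le\mu_t\psi_{\theta_{\mu_t}}\le(1-t)m+t\,\psi_{\theta_{\mu_t}}(z),
\]
so $\psi_{\theta_{\mu_t}}(z)\ge m$. By compactness and uniqueness, $\theta_{\mu_t}\to\theta_\mu$ as $t\to0$. Hence $\psi_{\theta_\mu}\ge m$ on $K$.
\end{proof}

\begin{theorem}\label{thm:global}
In the setting of Section \ref{sect:intro}, let $\Theta$ and $K$ be compact.
\begin{enumerate}[\rm(a)]
\item If the model is not geometrically convex on $K$, then for every large $n$ there are two samples in $K^n$ that differ in one entry and whose posteriors are at total variation distance at least $c$. In particular, $L_n\ge cn$.
\item If the model is strictly geometrically convex on $K$, then \eqref{eq:W} holds for some modulus $w$. If $K=\X$, the converse is true.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that, along a subsequence of $n$, the largest effect of changing one entry tends to zero. Fix $g=\sqrt{f_{\theta_1}f_{\theta_2}}$, and let $x$ minimize $\rho(x)/\prod_ig(x_i)$ over $K^n$. Comparison with the sample in which $x_i$ is replaced by $y\in K$ gives
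\[
\int\frac{f_\theta(y)}{f_\theta(x_i)}\,\pi(\ud\theta\,|\,x)\ge\frac{g(y)}{g(x_i)}.
\]
Along a further subsequence, $\emp^x\to\mu$ and $\pi(\cdot\,|\,x)\to\Pi$. Given $z\in\operatorname{supp}\mu$, choose entries $x_i\to z$. The integrand above is proportional to the density of the modified posterior with respect to the original one. Our assumption therefore makes $f_\theta(y)/f_\theta(z)$ constant on $\operatorname{supp}\Pi$. Hence every $\theta\in\operatorname{supp}\Pi$ satisfies
\[
\ell_\theta(y)-\log g(y)\ge\ell_\theta(z)-\log g(z)\qquad\forall\,y\in K,\ z\in\operatorname{supp}\mu.
\]
By \eqref{eq:laplace}, $\theta$ is a maximizer for $\mu$, so the right side has nonnegative $\mu$-integral. Thus $f_\theta\ge g$ on $K$, and the model is geometrically convex on $K$.

(b) Strict geometric convexity gives a unique maximizer $\theta_\mu$ for each $\mu\in\PP(K)$. If \eqref{eq:W} failed for every $w$, there would be pairs of samples of size $n_j$ whose empirical measures tend to a common $\mu$, while their posteriors stay apart. We may assume that $n_j$ equals a constant $n$ or tends to infinity. Both posteriors then tend to $\pi_n^*(\cdot\,|\,\mu)$ in the first case, and to $\delta_{\theta_\mu}$ in the second, a contradiction.

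Conversely, if $K=\X$ and \eqref{eq:W} holds, maximizers are unique by Lemma \ref{lem:dual}(a). For $\theta_1\ne\theta_2$, the minimum in Lemma \ref{lem:dual}(b) is then positive.
\end{proof}

For Lipschitz estimates, assume that each $\ell_\theta$ is Lipschitz on the compact set $K$. From now on, $W_\Theta$ is built on
\[
\ud_K(\theta,\theta'):=\sup_K|\ell_\theta-\ell_{\theta'}|+\operatorname{Lip}_K(\ell_\theta-\ell_{\theta'}),
\]
and $\Lambda_n$ is the best constant in \eqref{eq:TV} when $\TV$ is replaced by $W_\Theta$. We call the model \emph{strongly} geometrically convex on $K$ if, for some $c>0$, \eqref{eq:GC} can be improved to
\[
f_\theta\ge e^{c\,\ud_K(\theta_1,\theta_2)^2}\sqrt{f_{\theta_1}f_{\theta_2}}\qquad\text{on }K.
\]
Taking for $\theta_2$ a maximizer $\theta_\mu$, we then get $\Gamma_\mu\ge2c\,\ud_K(\cdot,\theta_\mu)^2$. The next statement needs slightly less, and does not require compactness of $\Theta$.

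\begin{proposition}\label{prop:lip}
Suppose that the measures $\mu\in\PP(K)$ have maximizers $\theta_\mu$ that form a $\ud_K$-bounded set, and that
\begin{equation}\label{eq:growth}
\ud_K(\theta,\theta_\mu)\le C\big(\Gamma_\mu(\theta)^{1/2}+\Gamma_\mu(\theta)\big)\qquad\forall\,\theta\in\Theta,\ \mu\in\PP(K).
\end{equation}
Let $1\le A_n\le Cn$ satisfy $\int e^{n\Gamma_\mu/2}\,\ud\pi_n^*(\cdot\,|\,\mu)\le e^{A_n}$ for all $\mu\in\PP(K)$. Then $L_n\le C\sqrt{nA_n}$, $\Lambda_n\le CA_n$, and
\begin{equation}\label{eq:contraction}
\int\ud_K(\theta,\theta_P)\,\pi(\ud\theta\,|\,x)\le C\Big(W(\emp^x,P)+\sqrt{A_n/n}\Big)\qquad\forall\,x\in K^n,\ P\in\PP(K).
\end{equation}
\end{proposition}

\begin{proof}
By Markov's inequality, $\pi_n^*(n\Gamma_\mu>2A_n+s\,|\,\mu)\le e^{-s/2}$. Together with \eqref{eq:growth}, this gives
\[
\int\ud_K(\theta,\theta_\mu)^2\,\pi_n^*(\ud\theta\,|\,\mu)\le v_n:=CA_n/n.
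\]
Along a segment $\mu_t=(1-t)\mu_0+t\mu_1$, we have
\[
\frac{\ud}{\ud t}\int\zeta\,\ud\pi_n^*(\cdot\,|\,\mu_t)=n\operatorname{Cov}\big(\zeta(\theta),(\mu_1-\mu_0)(\ell_\theta-\ell_{\theta_{\mu_t}})\big),
\]
where the covariance is taken under $\pi_n^*(\cdot\,|\,\mu_t)$, and \eqref{eq:growth} justifies the differentiation. The second variable has standard deviation at most $W(\mu_0,\mu_1)\sqrt{v_n}$. That of $\zeta$ is at most $1$ for an indicator, and at most $\sqrt{v_n}$ for a $1$-Lipschitz function. This proves the bounds on $L_n$ and $\Lambda_n$.

Next, $\Gamma_P(\theta_\mu)\le(P-\mu)(\ell_{\theta_P}-\ell_{\theta_\mu})\le W(\mu,P)\,\ud_K(\theta_\mu,\theta_P)$. This quantity is bounded, so \eqref{eq:growth} yields $\ud_K(\theta_\mu,\theta_P)^2\le C\Gamma_P(\theta_\mu)$. Hence $\ud_K(\theta_\mu,\theta_P)\le CW(\mu,P)$, and \eqref{eq:contraction} follows from the triangle inequality.
\end{proof}

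We say that the model and the prior are \emph{regular} if:
\begin{itemize}
\item $K=\X$ is compact, and $\Theta\subset\R^k$ is compact and convex with nonempty interior;
\item $\theta\mapsto\ell_\theta(x)$ is $C^2$, with derivatives bounded uniformly in $x$;
\item $\|f_\theta-f_{\theta'}\|_{L^1}\ge c|\theta-\theta'|$ and $\ud_K(\theta,\theta')\le C|\theta-\theta'|$;
\item $\pi$ has a Lebesgue density bounded away from $0$ and $+\infty$.
\end{itemize}
In particular, $\ud_K$ is then equivalent to the Euclidean distance.

\begin{theorem}\label{thm:reg}
In the regular case, $L_n\ge c\sqrt n$ for all large $n$, and the following are equivalent: {\rm(i)} $L_n=O(\sqrt n)$; {\rm(ii)} $\Lambda_n=O(1)$; {\rm(iii)} the model is strongly geometrically convex.
\end{theorem}

\begin{proof}
Assume (iii), so that $|v|^2\le C\Gamma_\mu(\theta_\mu+v)$. Taylor's formula gives $|\Gamma_\mu(\theta_\mu+v)-b\cdot v|\le C|v|^2$, with $b=\nabla\Gamma_\mu(\theta_\mu)$. Therefore $\Gamma_\mu(\theta_\mu+sv)\le Cs\,\Gamma_\mu(\theta_\mu+v)$ for $0<s\le1$. Fix $s$ with $Cs\le1/2$. Shrinking $\Theta$ towards $\theta_\mu$ by the factor $s$, we obtain
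\[
\int_\Theta e^{-n\Gamma_\mu}\,\ud\theta\ge s^k\int_\Theta e^{-n\Gamma_\mu/2}\,\ud\theta.
\]
Proposition \ref{prop:lip} thus applies with $A_n=O(1)$, and gives (i) and (ii).

Now let $a:=L_n\operatorname{diam}(\X)/n$, which bounds the effect of changing one entry. Put $r_\theta:=f_\theta/f_\theta(x_1)$, and let $\theta,\theta'$ be independent draws from $\pi(\cdot\,|\,x)$. Replacing $x_1$ by $z$ shows that $\E|r_\theta(z)-r_{\theta'}(z)|\le Ca$. Integrate in $z$ with respect to $\lambda$, which is finite here, and use $f_\theta=r_\theta/\|r_\theta\|_{L^1}$. We obtain $\E|\theta-\theta'|\le Ca$. Hence each posterior gives mass at least $3/4$ to the ball of radius $Ca$ around its mean.

Suppose that $a\le1/4$. Changing at most $\lfloor1/(4a)\rfloor$ entries moves the posterior by at most $1/4$ in total variation, so the two corresponding balls meet. Proceeding by blocks, we see that samples differing in at most $hn$ entries satisfy
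\begin{equation}\label{eq:blocks}
W_\Theta\big(\pi(\cdot\,|\,x),\pi(\cdot\,|\,y)\big)\le C(a+a^2nh).
\end{equation}
If $L_n=o(\sqrt n)$ along a subsequence, \eqref{eq:blocks} makes all posteriors merge. This contradicts \eqref{eq:laplace}, because $\theta$ is the only maximizer for $f_\theta\lambda$. The lower bound follows.

Finally, assume (i) or (ii). In either case the left side of \eqref{eq:blocks} is at most $Ch+o(1)$. By Lemma \ref{lem:dual}(a), maximizers are unique. Applying \eqref{eq:laplace} to the samples used in that lemma, we get $|\theta_{\mu_t}-\theta_\mu|\le Ct$ for $\mu_t=(1-t)\mu+t\delta_z$. Thus, for every $\theta$,
\[
t(\ell_\theta-\ell_{\theta_\mu})(z)-\Gamma_\mu(\theta)\le\mu_t(\ell_{\theta_{\mu_t}}-\ell_{\theta_\mu})\le t(\ell_{\theta_{\mu_t}}-\ell_{\theta_\mu})(z)\le Ct^2.
\]
Since $\max(\ell_\theta-\ell_{\theta_\mu})\ge\frac12\|f_\theta-f_{\theta_\mu}\|_{L^1}$, we can choose $z$ with $(\ell_\theta-\ell_{\theta_\mu})(z)\ge c|\theta-\theta_\mu|$. Taking for $t$ a small multiple of $|\theta-\theta_\mu|$ gives $\Gamma_\mu(\theta)\ge c|\theta-\theta_\mu|^2$. Hence $\Gamma_\mu(\theta_1)+\Gamma_\mu(\theta_2)\ge c|\theta_1-\theta_2|^2$ for all $\mu$, and Lemma \ref{lem:dual}(b) yields (iii).
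\end{proof}

\section{Examples and applications}

Throughout this section, $\varphi$ is the standard normal density.

\subsection{Exponential models and inverse problems}
Let $f_\theta=e^{\theta\cdot\mathbf t-M(\theta)}$ be a minimal exponential family on a compact space, with $\mathbf t$ Lipschitz and $\Theta$ a convex body. Then
\[
f_{(\theta_1+\theta_2)/2}=\exp\Big\{\frac{M(\theta_1)+M(\theta_2)}2-M\Big(\frac{\theta_1+\theta_2}2\Big)\Big\}\sqrt{f_{\theta_1}f_{\theta_2}}.
\]
As $M$ is strongly convex on $\Theta$, the model is strongly geometrically convex. So $L_n\asymp\sqrt n$ for every prior density bounded above and below.

Consider instead repeated noisy observations of a continuous forward map $\mathcal F:\Theta\to\R^d$, so that $f_\theta=\varphi(\cdot-\mathcal F(\theta))$. Here $\Theta$ is any Polish space, and $\mathcal F$ need not be injective, since the proof of Theorem \ref{thm:nec} does not use identifiability. \emph{If the posterior is stable, then the closure of $\mathcal F(\Theta)$ is convex.} Indeed, $\sqrt{f_{\theta_1}f_{\theta_2}}=c\varphi(\cdot-\bar m)$, where $\bar m$ is the midpoint of the two means. Along a minimizing sequence in \eqref{eq:approx}, the means stay bounded. A limit point $m$ satisfies $\varphi(\cdot-m)\ge c\varphi(\cdot-\bar m)$ on $\R^d$, which forces $m=\bar m$.

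\subsection{Other parametric models}
The Cauchy location-scale family is neither exponential nor convex, but it is geometrically convex. Up to a common constant, its densities are $1/q(x,1)$, with $q$ a positive definite binary quadratic form of determinant one. Diagonalize two such forms simultaneously, and take the geometric means of their coefficients. The new form has determinant one and is at most $\sqrt{q_1q_2}$, by the Cauchy--Schwarz inequality. This agrees with the unimodality of the likelihood found in \cite{Co}.

The Bradford model $f_\theta(x)=\theta/[(1+\theta x)\log(1+\theta)]$ on $[0,1]$ illustrates global Lipschitz continuity for one observation in \cite{DM}. It is not geometrically convex. Put $s=\log(1+\theta)$ and $\psi(s)=\log\int_0^1e^{sv}\,\ud v$, a strictly convex increasing function. Then $\ell_\theta(0)=\psi(s)$ and $\ell_\theta(1)=\psi(-s)$. So \eqref{eq:GC} requires $s>(s_1+s_2)/2$ at $x=0$, and the opposite inequality at $x=1$. By Theorem \ref{thm:global}, $L_n\ge cn$ for large $n$ under every nondegenerate prior with compact support.

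Mixtures $f_G=\varphi*G$ with at most $k\ge2$ atoms in a compact interval are not geometrically convex either. Fix $G_0$ with $k-1$ atoms and two further points $a_1,a_2$. Put $G_i=(1-\eps)G_0+\eps\delta_{a_i}$ and $\bar G=(G_1+G_2)/2$. The squared Hellinger distance between $f_{G_1}$ and $f_{G_2}$ is $O(\eps^2)$. Hence $f_H\ge\sqrt{f_{G_1}f_{G_2}}$ implies $\|f_H-f_{\bar G}\|_{L^1}=O(\eps^2)$. Integrating Hermite polynomials and using H\"older's inequality, we find that the first $2k$ moments of $H$ and $\bar G$ differ by $O(\eps^{3/2})$. If $H$ has at most $k$ atoms, take a monic polynomial $p$ of degree $k$ whose roots are these atoms, repeated if necessary. Then $Hp^2=0$ and $\bar Gp^2\ge c\eps$, which is impossible for small $\eps$. Therefore no prior of full support on this model has a stable posterior. In contrast, Theorem \ref{thm:main} gives stability for every prior of full support on all mixing measures over the interval.

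\subsection{Infinite mixtures on the line}\label{sect:line}
Let $\Theta=\PP(\R)$, $f_G=\varphi*G$ and $K=[-R,R]$. This parameter space is not compact, and \eqref{eq:TV} includes samples with very few distinct values.

\begin{theorem}\label{thm:DP}
Let $\pi$ be the Dirichlet prior with finite base measure $\alpha$ on $\R$, and suppose that the restriction of $\alpha$ to $K$ has a density bounded away from $0$ and $+\infty$. Then, for $n\ge2$,
\[
L_n\le C\sqrt{n\log n},\qquad\Lambda_n\le C\log n,
\]
and \eqref{eq:W} holds with $w(r)=Cr\log(2+1/r)$. If $R>1$, then for all large $n$,
\[
L_n\ge c\sqrt{n\log n},\qquad\Lambda_n\ge c\log n.
\]
The constants depend only on $R$ and $\alpha$, and $\alpha$ need not have full support.
\end{theorem}

The upper bounds rest on the next lemma. Uniqueness of the nonparametric maximum likelihood estimator on the line is classical \cite{LR}, and the bound on the number of atoms is due to Polyanskiy and Wu \cite{PW}. What we add is quadratic growth in a strong norm, uniformly over all $\mu$.

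\begin{lemma}\label{lem:mix}
Each $\mu\in\PP(K)$ has a maximizer $\hat G$ carried by at most $N$ points of $K$, and
\begin{equation}\label{eq:quad}
\|f_G-f_{\hat G}\|_{C^1(K)}^2\le C\,\Gamma_\mu(G)\qquad\forall\,G\in\PP(\R),
\end{equation}
where $N$ and $C$ depend only on $R$. Moreover, \eqref{eq:growth} holds.
\end{lemma}

\begin{proof}
Projecting $G$ onto $K$ does not decrease $f_G$ on $K$, so there is a maximizer $\hat G\in\PP(K)$. Put $\hat f:=f_{\hat G}$, which is at least $\varphi(2R)$ on $K$, and
\[
u(t):=1-\int\frac{\varphi(x-t)}{\hat f(x)}\,\mu(\ud x).
\]
The function $u$ is entire and tends to $1$ at $\pm\infty$. By definition $\hat Gu=0$, and optimality gives $u\ge0$ on $\R$. The ratio $q=f_G/\hat f$ is bounded on $K$, so $-\log q\ge1-q+c(q-1)^2$ there. Hence
\begin{equation}\label{eq:gap}
\Gamma_\mu(G)\ge Gu+c\int(f_G-\hat f)^2\,\ud\mu.
\end{equation}

It suffices to show that every sequence $(\mu_j,\hat G_j)$ has a subsequence along which the first two assertions hold with fixed constants. We may therefore assume that $\mu_j\to\mu$ and $\hat G_j\to\hat G$. Then $u_j\to u$ uniformly on $\R$ and locally uniformly on $\mathbb C$. The real zeros of $u$ are finitely many and have even multiplicities, with sum $2m$, say.

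\emph{The support of $\mu$ has at least $m$ points.} If it consists of $x_1,\dots,x_k$, then
\[
\prod_{i\le k}(\partial_t-x_i)^2\big[e^{t^2/2}u(t)\big]=\int_\R\prod_{i\le k}(x-x_i)^2e^{xt}\varphi(x)\,\ud x>0.
\]
By Rolle's theorem, each factor $\partial_t-x_i$ lowers the number of real zeros, counted with multiplicity, by at most one. Thus $2m\le2k$.

\emph{A polynomial lower bound for $u_j$.} By Hurwitz's theorem, for large $j$ the function $u_j$ has exactly $2m$ zeros in small discs around the real zeros of $u$. The nonreal ones come in conjugate pairs, and the real ones have even multiplicity. So they can be listed as $z_{j,l},\bar z_{j,l}$, $l\le m$. We may assume that $s_{j,l}:=\operatorname{Re}z_{j,l}\to s_l$. On the discs, $u_j/\prod_l(t-z_{j,l})(t-\bar z_{j,l})$ converges uniformly to a function without zeros. On the rest of $\R$ we have $u_j\ge c$. With $Q_j(t):=\prod_l(t-s_{j,l})$, we conclude that
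\begin{equation}\label{eq:Q}
u_j(t)\ge c\,Q_j(t)^2(1+t^2)^{-m}\qquad\forall\,t\in\R.
\end{equation}
In particular, $\hat G_j$ is carried by at most $m$ points.

\emph{Interpolation.} Newton's formula for $t\mapsto e^{xt}$ at the nodes $s_{j,l}$ reads
\[
e^{xt}=\sum_{l\le m}E_{j,l}(x)\prod_{i<l}(t-s_{j,i})+Q_j(t)E_j(x,t),
\]
where $E_{j,l}$ and $E_j$ are divided differences. By the Hermite--Genocchi formula, $E_{j,l}$ converges in $C^1(K)$ to the divided difference $E_l$ at $s_1,\dots,s_l$, and $\|E_j(\cdot,t)\|_{C^1(K)}\le Ce^{R|t|}$. Multiply by $\varphi(x)e^{-t^2/2}$ and integrate against $G-\hat G_j$. Using \eqref{eq:Q} and \eqref{eq:gap}, we get
\[
f_G-f_{\hat G_j}=\varphi\sum_{l\le m}\gamma_lE_{j,l}+r,\qquad\|r\|_{C^1(K)}\le C\int\sqrt{u_j}\,\ud(G+\hat G_j)\le C\,\Gamma_{\mu_j}(G)^{1/2}.
\]
The functions $E_l$ are linearly independent, since $E_l(x)\sim x^{l-1}/(l-1)!$ at $0$. They are annihilated by $\prod_l(\partial_x-s_l)$, so a nontrivial combination of them has at most $m-1$ real zeros. Their Gram matrix in $L^2(\mu)$ is therefore positive definite. It is the limit of the Gram matrices of the $E_{j,l}$ in $L^2(\mu_j)$. For large $j$, \eqref{eq:gap} now gives
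\[
\sum_l\gamma_l^2\le C\int(f_G-f_{\hat G_j}-r)^2\,\ud\mu_j\le C\,\Gamma_{\mu_j}(G),
\]
and \eqref{eq:quad} follows.

If $\Gamma_\mu(G)$ is below a small constant, \eqref{eq:quad} keeps $f_G$ away from zero on $K$ and yields \eqref{eq:growth}. In general, Jensen's inequality gives $(\ell_G')^2\le2h^2$, where $h^2:=\log(\varphi(0)/f_G)$; cf.\ \cite{JZ}. So $|h|$ is $1$-Lipschitz. As $\mu h^2\le C+\Gamma_\mu(G)$, we obtain $\ud_K(G,\hat G)\le C(1+\Gamma_\mu(G))$, which covers the remaining case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DP}]
Put $\eta:=\sqrt{(\log n)/n}$. We keep the notation $\hat G,\hat f,u$ of the lemma.

\emph{Step 1: upper bounds.} Split $K$ into $n+N$ equal cells, and consider the at most $N$ cells charged by $\hat G$. The masses that $G$ gives to these cells and to their complement in $\R$ form a Dirichlet vector, with parameters between $c/n$ and $\alpha(\R)$. Its density at $(p_l)$ is at least $cn^{-N-1}\prod_lp_l^{\alpha(\R)}$. Hence, with probability at least $n^{-C}$, all these masses are within $1/n$ of those given by $\hat G$. On this event $f_G\ge\hat f-C/n$ on $K$, so $\Gamma_\mu(G)\le C/n$ for large $n$. It follows that $\int e^{-n\Gamma_\mu}\,\ud\pi\ge n^{-C}$ for large $n$, and for all $n\ge2$ by monotonicity.

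Proposition \ref{prop:lip}, whose proof does not use full support, thus applies with $A_n=C\log n$. It gives the bounds on $L_n$ and $\Lambda_n$. It also bounds the left side of \eqref{eq:W} by $C\min\{r\log n,r+\eta\}$, where $r=W(\emp^x,\emp^y)$. Distinguishing $r\ge\eta$ from $r<\eta$ gives the stated modulus.

For a suitable $C$, the set $\mathcal G:=\{\Gamma_\mu\le C\eta^2\}$ has posterior mass at least $1-1/n$, where $\mu=\emp^x$. By \eqref{eq:quad} and \eqref{eq:gap},
\begin{equation}\label{eq:good}
\sup_K|f_G-\hat f|\le C\eta,\qquad Gu\le C\eta^2\qquad\forall\,G\in\mathcal G.
\end{equation}

\emph{Step 2: a new cluster cannot start with small weight.} Let $R>1$, let $\tau\in(0,R)$ solve $\tau=R\tanh(R\tau)$, and put $J:=[\tau-\eta^{1/3},\tau+\eta^{1/3}]$. We claim that, for some $\delta>0$,
\begin{equation}\label{eq:window}
\sup_{x\in K^n}\pi\big(1/n<G(J)\le\delta\eta\ \big|\ x\big)\to0.
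\end{equation}
Write $G=bG_1+(1-b)G_0$, where $b=G(J)$ and $G_1,G_0$ are the normalized restrictions to $J$ and $J^c$. Under $\pi$, the variable $b$ is independent of $(G_0,G_1)$ and has law $\mathrm{Beta}(\alpha(J),\alpha(J^c))$; see \cite[Chapter 4]{GV}. Hence $\pi(b>1/n)\le C\eta^{1/3}\log n$.

If $G\in\mathcal G$ and $b\le\delta\eta$, with $\delta\le1$, then $f_{G_0}=\hat f+O(\eta)$ on $K$. Since $\mu(f_{G_1}/\hat f)\le1$, we get
\[
\mu\log(f_G/f_{G_0})\le b\big[\mu(f_{G_1}/f_{G_0})-1\big]\le C\delta\eta^2,
\]
with $C$ independent of $\delta$. So the likelihood of $G$ is at most $n^{C\delta}$ times that of $G_0$. If instead $b\le1/n$, the likelihood of $G$ is at least $(1-1/n)^n\ge1/4$ times that of $G_0$. By independence, the probability in \eqref{eq:window} is at most
\[
\frac1n+4n^{C\delta}\,\frac{\pi(b>1/n)}{\pi(b\le1/n)}.
\]
This tends to zero if $C\delta<1/6$.

\emph{Step 3: samples with two values.} Let $j\le n/2$ observations equal $R$, and let the others equal $-R$. Put $\nu_\pm:=\mu\{\pm R\}/\hat f(\pm R)$. Integrating $u\ge0$ against the reflection of $\hat G$ gives $(\nu_--\nu_+)(\hat f(-R)-\hat f(R))\ge0$. Since $\mu\{R\}\le\mu\{-R\}$, this forces $\nu_+\le\nu_-$. Consequently, for some $\beta\in[0,1]$,
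\[
1-u(t)\ \propto\ D_\beta(t):=e^{-t^2/2}(\cosh Rt-\beta\sinh Rt),\qquad\min u=0.
\]
The maximum points of $D_0$ are $\pm\tau$, and they are nondegenerate. For $t\ge0$ we have $D_\beta(t)\le D_0(t)$, while $\max D_\beta\ge D_\beta(-\tau)\ge D_0(\tau)$. Thus $u(t)\ge c\min\{1,(t-\tau)^2\}$ for $t\ge0$.

On $(-\infty,0]$, the function $(\log D_\beta)'=-t+R\tanh(Rt-\operatorname{artanh}\beta)$ is convex. It is positive for $t<-R$ and negative on $(-\tau,0)$. So $D_\beta$ has there a single, nondegenerate maximum point $t_\beta\in[-R,-\tau]$, and $u(t_\beta)=0$. By compactness in $\beta$, $u(t)\ge c\min\{1,(t-t_\beta)^2\}$ for $t\le0$. Combining the two bounds with \eqref{eq:good}, we obtain
\begin{equation}\label{eq:offJ}
\int_{J^c}\min\{1,(t-t_\beta)^2\}\,G(\ud t)\le C\eta^{4/3}\qquad\forall\,G\in\mathcal G.
\end{equation}

Let $\tilde G$ be the probability measure proportional to $e^{-t^2/2}G(\ud t)$, and put
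\[
Y(G):=\ell_G(R)+\ell_G(-R)-2\ell_G(0)+R^2=\log\iint\cosh(R(s-t))\,\tilde G(\ud s)\,\tilde G(\ud t).
\]
On $\mathcal G$, the normalizing constant of $\tilde G$ is bounded below. Also,
\[
(\cosh(R(s-t))-1)e^{-(s^2+t^2)/2}\le C\min\{1,(s-t)^2\}.
\]
Hence \eqref{eq:offJ} shows that $Y(G)\le C\eta^{4/3}$ if $G\in\mathcal G$ and $G(J)\le1/n$.

On the other hand, $\mu$ has nonpositive mean, so comparison with $\delta_0$ gives $\Gamma_\mu(\delta_\tau)\ge\tau^2/2$. Elements of $\mathcal G$ therefore stay away from $\delta_\tau$, and \eqref{eq:offJ} implies $G([-R-1,0])\ge c$. It follows that $Y(G)\ge c\eta$ if $G\in\mathcal G$ and $G(J)>\delta\eta$.

\emph{Step 4: lower bounds.} Let $\kappa_j$ be the posterior probability of $\{G(J)\le1/n\}$. For $j=0$ we have $\beta=1$, so $u\ge c$ on $J$ and $G(J)\le C\eta^2$ on $\mathcal G$. By \eqref{eq:window}, $\kappa_0\to1$. For $j=\lfloor n/2\rfloor$, comparison with $\delta_0$ gives $\Gamma_\mu(\delta_{t_\beta})\ge\tau^2/2-o(1)$. Then \eqref{eq:offJ} excludes $G(J)\le1/n$ on $\mathcal G$, so $\kappa_{\lfloor n/2\rfloor}\to0$. Since $|\kappa_{j+1}-\kappa_j|\le2RL_n/n\to0$, there is $j=j(n)$ with $\kappa_j\to1/2$.

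For this sample, Steps 2 and 3 show that two independent posterior draws satisfy $|Y(G)-Y(G')|\ge c\eta$ with probability at least $1/2-o(1)$. Put $\zeta_y(G):=\ell_G(y)-\ell_G(-R)$, so that $Y=\zeta_R-2\zeta_0+R^2$. For one $y\in\{0,R\}$, we then have $|\zeta_y(G)-\zeta_y(G')|\ge c\eta$ with probability at least $1/5$.

Move one observation from $-R$ to $y$. The empirical measure moves by at most $2R/n$ in $W$. The new posterior has density $\sigma\propto e^{\zeta_y}$ with respect to the old one, whose expectation we denote by $\E$. On the event just found, $|\sigma(G)-1|+|\sigma(G')-1|\ge c\eta$. Hence $\E|\sigma-1|\ge c\eta$, and $L_n\ge cn\eta$. Finally, $\zeta_y$ is $2$-Lipschitz for $\ud_K$, and by Pinsker's inequality its mean increases by
\[
\E[(\sigma-1)\log\sigma]\ge(\E|\sigma-1|)^2\ge c\eta^2.
\]
Thus $\Lambda_n\ge cn\eta^2$.
\end{proof}

\subsection{Infinite mixtures in the plane}
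The preceding theorem depends on the dimension. In the plane, the maximum likelihood estimator need not be unique, as shown in \cite{SGS} with three equidistant points. We recall that construction and combine it with Lemma \ref{lem:dual}.

\begin{proposition}\label{prop:plane}
Let $K\subset\R^2$ be a closed disc of radius at least $\sqrt2$, let $\Theta=\PP(K)$, and let $f_G=\varphi*G$. For every prior of full support, \eqref{eq:W} fails for every modulus $w$.
\end{proposition}

\begin{proof}
Center $K$ at $0$ and identify $\R^2$ with $\mathbb C$. Put $x_k=re^{2\pi ik/3}$ for $k=0,1,2$, and $S_r(t):=\frac13e^{-|t|^2/2}\sum_ke^{x_k\cdot t}$. Then $S_r$ is nondecreasing in $r$, and $S_r\le1$ for $r\le1$ by Hoeffding's lemma. Moreover,
\[
\log S_r(t)=\frac{r^2-2}4|t|^2+\frac{r^3}{24}\operatorname{Re}t^3+O(|t|^4).
\]
Let $r$ be the largest radius with $S_r\le1$. The cubic term shows that $r<\sqrt2$. For slightly larger radii, the function exceeds $1$ at points that are bounded and stay away from $0$. So $S_r(t_*)=1$ for some $t_*\ne0$. Being a critical point, $t_*$ lies in the convex hull of the $x_k$.

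Let $\mu$ be uniform on the $x_k$, and let $G_*$ be uniform on the three rotations of $t_*$. Since $\mu(f_G/\varphi)=GS_r\le1$, Jensen's inequality shows that $\delta_0$ is a maximizer. So is $G_*$, because $f_{G_*}(x_k)=\varphi(x_k)$. The only mixture that dominates $\varphi$ at the origin is $\varphi$ itself. But the convex function $f_{G_*}/\varphi$ is less than $1$ at $0$ and equals $1$ at $x_0$, so it exceeds $1$ at $\sqrt2\,x_0/r\in K$. No maximizer dominates both densities on $K$, and Lemma \ref{lem:dual}(a) excludes \eqref{eq:W}.
\end{proof}

\subsection{Consequences for Bayesian consistency}
Inequality \eqref{eq:contraction} carries out the plan of \cite[Section 3.5]{DM} for the models to which it applies. It reduces contraction of the posterior to convergence of the empirical measure. Being deterministic, it requires neither independence nor a correctly specified model.

As an example, take the prior of Theorem \ref{thm:DP}, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ from any $P\in\PP([-R,R])$. Writing $W$ as the $L^1$ distance between distribution functions gives $\E\,W(\emp^\xi,P)\le R/\sqrt n$. Let $x\in[-R,R]^n$ be obtained by moving each $\xi_i$ by at most $h$, as in rounding, and then altering at most $\eps n$ entries arbitrarily. If $G_P$ is the maximizer for $P$, then
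\[
\E\int\ud_K(G,G_P)\,\pi(\ud G\,|\,x)\le C\Big(\sqrt{\frac{\log n}n}+h+\eps\Big),
\]
with $C$ independent of $P$. For misspecified Dirichlet mixtures, the testing method of \cite{KvdV} gives the rate $(\log n)/\sqrt n$ in a weighted Hellinger distance, without requiring bounded data. Our bound is faster and holds in $C^1(K)$, but it needs bounded data. Its constant comes from a compactness argument, and we have not determined how it depends on $R$.

\end{document}
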